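# Gradient Descent Trains Over-parameterized Batch-Normalized ResNets in Polynomial Time without Residual Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for deep residual networks (ResNets) that are polynomial in the depth have relied on shrinking each residual branch by a depth-dependent factor $\tau$. The original ResNet instead takes $\tau=1$ and uses batch normalization. We prove that gradient descent trains a stack of these original blocks, from Gaussian initialization, to zero square loss at a linear rate. The required width and the number of iterations are polynomial in the depth, the size of the data and the other problem parameters, with an exponent that depends only on the number of layers in one branch. The network may be fully connected or convolutional, with constant width and resolution. All parameters are trained, and gradients pass through the batch statistics. We assume separated unit-norm inputs (patches, in the convolutional case) and fixed batches of at least logarithmic size. Training stays near the initialization. The key step is a determinant inequality: whenever batch normalization amplifies perturbations, it comparably expands the volume spanned by the batch, and skip connections retain that volume. Since the volume is polynomially bounded, so is the total amplification.

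## 1 Introduction

He et al. [2016] trained networks with hundreds of layers by combining identity skip connections with batch normalization (BN) [Ioffe and Szegedy, 2015]. With $\phi$ the ReLU, their basic block is
$$h\mapsto \phi\big(h+\mathrm{BN}(W_2\,\phi(\mathrm{BN}(W_1h)))\big).$$
Neither ingredient is stable alone. Without normalization, the forward signal of an unscaled ResNet explodes [Zhang et al., 2022]. Without skip connections, mean-field theory shows that BN makes gradients grow exponentially in the depth $L$ [Yang et al., 2019].

Convergence theory has avoided this interaction by removing BN and multiplying the branch by a small factor $\tau$ [Allen-Zhu et al., 2019, Du et al., 2019]. Our starting point is Zhang et al. [2019], who state nearly depth-free guarantees for $\tau=O(1/(L\log m))$, where $m$ is the width. They observe that a small $\tau$ can cost performance, and they close with two problems: to relax the constraint on $\tau$, and to handle batch normalization. Later work reaches $\tau\approx L^{-1/2}$, the limit of forward stability without normalization [Zhang et al., 2022]. This leaves the following question.

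> *Can gradient descent train the original, unscaled, batch-normalized residual block with width and time polynomial in the depth?*

We show that it can, for the square loss, separated data and fixed batches of at least logarithmic size. Under these assumptions our contributions are as follows.

- We prove linear convergence of gradient descent, and of mini-batch descent over the fixed batches, at polynomial width and in polynomial time. The result covers $\tau=1$, any fixed branch depth, and circular convolutions.
- We prove that the Jacobian of the finite-width network is polynomially bounded at initialization and throughout training. We assume nothing about the batch statistics in the hidden layers.

The usual explanation for the stability of these networks is that the batch variance grows like $l$ at block $l$, so that BN acts like a factor $l^{-1/2}$ [Balduzzi et al., 2017, De and Smith, 2020]. Two things prevent this from being a proof. First, multiplying the resulting operator norms gives $e^{O(\sqrt L)}$. Second, back-propagation depends on the mean of the *inverse* variance. If the batch is nearly one-dimensional, this mean has order $l^{-1/2}$ rather than $l^{-1}$, so even a mean-square estimate gives $e^{O(\sqrt L)}$. We allow such degenerate layers and bound their total effect.

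### 1.1 Related works

Allen-Zhu et al. [2019], Du et al. [2019], Frei et al. [2019] and Zhang et al. [2019, 2022] treat scaled ResNets without BN. The last paper also estimates the forward norm under BN, assuming independent normalized branches. For normalized networks, Arora et al. [2019] prove convergence to stationarity, while Kohler et al. [2019] and Dukler et al. [2020] treat shallow models. The closest global result is that of MacDonald et al. [2023]. It concerns residual networks with normalized weights and linearly independent inputs, and gives convergence for some learning rate, without polynomial bounds in the depth. We know of no earlier polynomial guarantee for the block above.

At initialization, Labatie [2019] describes power-law growth of sensitivity in batch-normalized ResNets. Joudaki et al. [2023] use a normalized Gram determinant to measure the effect of normalization. Meterez et al. [2024] use it to bound gradients in BN networks with linear activations and orthogonal weights. We owe the determinant potential to these works. The new points here are its comparison with the mean inverse variance and its accumulation through a skip connection followed by a ReLU.

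From Allen-Zhu et al. [2019] we borrow two devices: splitting a vector into sparse pieces, and treating changed activations as sparse perturbations. The Hadamard-power step in Lemma 5 is as in Nguyen and Mondelli [2020]. The final optimization argument is the standard one of lazy training [Chizat et al., 2019].

### 1.2 Paper Organization

Section 2 defines the model. Section 3 states the results and reduces them to three estimates. Section 4 proves these estimates, and Section 5 concludes.

## 2 Model and Notations

There are $n$ examples, each consisting of the same number of unit vectors (patches). All $N$ patches form the columns $x_1,\dots,x_N$ of a matrix $X$. The targets form $Y^*\in\mathbb R^{d\times n}$, whose columns have norm at most one. Hidden states are $m\times N$ matrices, and their rows are called channels.

Fix permutation matrices $S_1,\dots,S_q$ that permute columns within each example. For $m\times m$ matrices $W=(W^1,\dots,W^q)$, put $W*H=\sum_u W^uHS_u$. This includes convolution with circular padding. The fully connected case is $N=n$, $q=1$.

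The examples are partitioned once into batches of $b$ columns each. A single full batch is allowed. Let $\Pi$ be the orthogonal projection of $\mathbb R^b$ onto $\mathbf 1^\perp$. For a constant $\varepsilon\in(0,1]$, define
$$\sigma(z)^2=\|\Pi z\|^2/b+\varepsilon,\qquad \nu(z)=\Pi z/\sigma(z).$$
The map $\mathrm{BN}$ applies $\nu$ to each row on each batch. The network has branch depth $k\ge1$ and scale $\tau>0$:

- Input layer: $H_0=\phi(AX)$.
- Blocks $l=1,\dots,L$: with $U_{l,0}=H_{l-1}$,
$$Y_{l,r}=\operatorname{diag}(\gamma_{l,r})\,\mathrm{BN}(W_{l,r}*U_{l,r-1})+\beta_{l,r}\mathbf 1^T\quad(1\le r\le k),$$
$$U_{l,r}=\phi(Y_{l,r})\quad(1\le r<k),\qquad H_l=\phi(H_{l-1}+\tau Y_{l,k}).$$
- Output layer: $f=BH_L\Lambda$, where $\Lambda\in\mathbb R^{N\times n}$ averages the columns of each example.

For $k=1$ this is the block of Zhang et al. [2019] with BN inserted. For $k=2$, $\tau=1$ it is the basic block of He et al. [2016], whose pooled linear output we also use.

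The entries of $A$, $W_{l,r}$ and $B$ are initialized independently from $\mathcal N(0,2)$, $\mathcal N(0,\frac2{qm})$ and $\mathcal N(0,\frac1m)$. Initially $\gamma_{l,r}=\mathbf 1$ and $\beta_{l,r}=0$. The vector $\theta$ collects all these parameters, and $\theta_0$ is its initial value. The loss is
$$F(\theta)=\tfrac12\|f(\theta)-Y^*\|_F^2.$$
We write $J(\theta)$ for the Jacobian of $f$ computed by back-propagation, with any fixed $\phi'(0)\in[0,1]$, and $J_0=J(\theta_0)$.

**Assumption 1.** For some $\delta\in(0,1]$, we have $\|x_i\pm x_j\|\ge\delta$ for all $i\ne j$.

**Assumption 2.** $b\ge\max\{2,\ \log((1+\tau^2L)/\varepsilon)\}$.

For $\tau=1$, $L=1000$ and $\varepsilon=10^{-5}$, Assumption 2 asks for $b\ge19$.

Given a failure probability $\rho\in(0,1)$, set
$$Q=2+N+d+L+q+\tau+\tau^{-1}+\delta^{-1}+\varepsilon^{-1}+\rho^{-1}.$$
The constants $c$, $C$ and $O(1)$ depend only on $k$, and may change from line to line. "With high probability" (w.h.p.) means with probability at least $1-Q^{-a}$, for any prescribed constant $a$, provided the constants are large enough and $m\ge Q^C$. In particular, we may work on one batch and then take a union bound. Hidden states carry the Frobenius norm, $\theta$ the Euclidean norm, and linear maps the operator norm.

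## 3 Main Result

**Theorem 1.** There is $C=C(k)$ such that the following holds for the network of Section 2 under Assumptions 1 and 2. If $m\ge Q^C$, then with probability at least $1-\rho$, gradient descent with any learning rate $0<\eta\le Q^{-C}/m$ satisfies
$$F(\theta_t)\le Q^C\,(1-\eta mQ^{-C})^t\qquad\text{for all }t\ge0.\tag{1}$$

With $\eta=Q^{-C}/m$, loss $F_*<1$ is therefore reached within $\lceil Q^{2C}\log(Q^C/F_*)\rceil$ iterations.

**Remark 1.** The exponent does not depend on the data, the batch size, $\varepsilon$ or $\tau$. We have not optimized it. The width does not depend on $F_*$.

**Remark 2.** With a single batch, freezing the final batch statistics leaves the training outputs unchanged. So (1) also holds for that inference-time network.

The same bound holds for mini-batch training on the fixed partition. This includes the single-shuffle scheme studied by Wu et al. [2023].

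**Theorem 2.** Suppose each epoch visits every batch once, in any order, and takes a gradient step on the part of $F$ belonging to that batch. Under the conditions and on the event of Theorem 1, the bound (1) holds with $t$ counting epochs.

### 3.1 Proof's High-level Idea

Block $l$ adds to a perturbation a term whose mean square is at most about $\chi_l$ times that of the perturbation. Here the *gain* $\chi_l$ is a product of mean inverse variances, defined below. We need to bound $\prod_l(1+\chi_l)$.

Measure the batch by the geometric mean of the eigenvalues of its centered Gram matrix. We show that a branch multiplies this volume by at least $c\chi_l$. Each coordinate of the residual stream is a random walk reflected at zero, and such a walk remembers an increment with a probability controlled by the growth of its scale. After weighting by that scale, the volumes $v_l$ obey
$$v_l\ge c\sum_{j=1}^l\chi_jv_{j-1}.\tag{2}$$
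Since $v_L$ is polynomially bounded, so is $\prod_l(1+c\chi_l)$.

The sum in (2) is what the skip connection provides. Without it only the term $j=l$ remains, and the constant $c$ compounds exponentially. With it, $c$ affects only the degree of the polynomial.

### 3.2 Proof Roadmap

At initialization, given the earlier layers, the rows of $W_{l,r}*U_{l,r-1}$ are independent centered Gaussians with covariance
$$\Sigma_{l,r}=\frac2q\sum_{u=1}^qS_u^T\,\frac{U_{l,r-1}^TU_{l,r-1}}m\,S_u.\tag{3}$$
On a fixed batch, define
$$\chi_{l,r}=2\,\mathbb E_{z\sim\mathcal N(0,\Sigma_{l,r})}\,\sigma(z)^{-2},\qquad\chi_l=\tau^2\prod_{r=1}^k\chi_{l,r}.$$
Whenever a batch is fixed, vectors and matrices are understood to be restricted to it. Assumptions 1 and 2 remain in force.

**Theorem 3 (gradient upper bound).** W.h.p., $\prod_{l=1}^L(1+\chi_l)\le Q^{O(1)}$ on every batch, $\|J_0\|\le Q^{O(1)}\sqrt m$, and $F(\theta_0)\le Q^{O(1)}$.

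**Theorem 4 (gradient lower bound).** W.h.p., $J_0J_0^T\succeq Q^{-O(1)}mI$.

**Theorem 5 (semi-smoothness).** Let $\zeta=Q^{-a}$ for a constant $a>0$. There is $C=C(a,k)$ such that, w.h.p., all $\theta,\theta'$ within distance $\omega=Q^{-C}$ of $\theta_0$ satisfy
$$\|J(\theta)-J_0\|\le\zeta\sqrt m,\qquad\|f(\theta)-f(\theta')-J_0(\theta-\theta')\|\le\zeta\sqrt m\,\|\theta-\theta'\|.$$

**Proof of Theorems 1 and 2.** Write the bounds of Theorems 3 and 4 as $\|J_0\|\le M\sqrt m$ and $J_0J_0^T\succeq\mu mI$, so that $\mu\le M^2$. Take $\zeta\le\mu/(24nM)$ and $\eta_0:=\eta m\le\mu/(32n^2M^4)$.

Let $e=f-Y^*$. An epoch consists of at most $n$ steps $\theta\leftarrow\theta-\eta J(\theta)^TP_je$, where the coordinate projections $P_j$ sum to $I$. Gradient descent is the case of one step. A step from inside the ball of Theorem 5 has length at most $2\eta M\sqrt m\|e\|$. If it also ends in the ball, then
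$$\|e_j-e_{j-1}+\eta J_0J_0^TP_je_{j-1}\|\le3\eta_0M\zeta\|e_{j-1}\|.$$
Hence $\|e_j-e_{j-1}\|\le4\eta_0M^2\|e_{j-1}\|$. Within an epoch starting from $e_0$, this gives $\|e_j\|\le2\|e_0\|$ and $\|e_j-e_0\|\le8n\eta_0M^2\|e_0\|$. Summing over the epoch,
$$\|e_{\rm end}-(I-\eta J_0J_0^T)e_0\|\le n\eta_0(6M\zeta+8n\eta_0M^4)\|e_0\|\le\tfrac12\eta_0\mu\|e_0\|.$$
So $\|e\|$ contracts by the factor $1-\eta_0\mu/2$ per epoch.

Up to and including a first step out of the ball, the path would have length at most $8nM\sqrt{2F(\theta_0)}/(\mu\sqrt m)$. This is less than $\omega$ when $m\ge Q^C$. So no step leaves the ball, and (1) follows. ∎

## 4 Proofs of Theorems and Critical Lemmas

We use standard Gaussian and sub-exponential tail bounds from Vershynin [2018]. In particular, w.h.p. $\|B\|\le3$ and every map $V\mapsto W_{l,r}*V$ has norm at most $5\sqrt q$ at initialization.

For a positive semidefinite $b\times b$ matrix $\Sigma$, let $\Sigma^\circ$ be its compression to $\mathbf 1^\perp$. Define
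$$\operatorname{vol}(\Sigma)=(\det\Sigma^\circ)^{1/(b-1)}=\inf_M\frac{\operatorname{tr}(M\Sigma^\circ)}{b-1},\tag{4}$$
where $M$ ranges over positive definite operators on $\mathbf 1^\perp$ of determinant one. The second expression shows that $\operatorname{vol}$ is monotone and superadditive.

**Lemma 1.**

(a) The map $\nu$ is odd and $\|\nu\|\le\sqrt b$. Its derivative is even, is $3/\varepsilon$-Lipschitz, and has norm at most $1/\sigma$. On $\mathbf 1^\perp$, $\nu$ is injective with Jacobian determinant $\varepsilon\sigma^{-b-1}$.

(b) If $(z,\dot z)$ is a centered Gaussian vector, then $\dot\nu=\nabla\nu(z)\dot z$ has mean zero, and $\mathbb E\|\dot\nu\|^2\le\mathbb E\|\dot z\|^2\,\mathbb E\sigma(z)^{-2}$.

(c) If $z\sim\mathcal N(0,\Sigma)$ and the eigenvalues of $\Sigma^\circ$ lie in $[Q^{-O(1)},Q^{O(1)}]$, then $\mathbb P(|\nu(z)_i-y|\le x)\le Q^{O(1)}x^{2/5}$ for all $i$, $y$ and $x>0$.

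*Proof.* (a) We have $\nabla\nu=(\Pi-\nu\nu^T/b)/\sigma$, $\nabla\sigma=\nu/b$ and $1-\|\nu\|^2/b=\varepsilon/\sigma^2$. The claims follow from these formulas.

(b) The mean vanishes by symmetry. Write $\sigma^{-2}=\int_0^\infty e^{-s\sigma^2}ds$. Tilting a centered Gaussian law by $e^{-s\sigma^2}$ gives a centered Gaussian law with smaller covariance. Thus $\mathbb E[\|\dot z\|^2e^{-s\sigma^2}]\le\mathbb E\|\dot z\|^2\,\mathbb Ee^{-s\sigma^2}$. Integrate over $s$.

(c) Let $t$ be the component of $\Pi z$ along $\Pi\mathbf e_i$, and condition on its other components. Then $t$ is Gaussian with variance at least $\lambda_{\min}(\Sigma^\circ)$. The function $\nu_i=\|\Pi\mathbf e_i\|\,t/\sigma$ has derivative at least $\varepsilon/(2\sigma^3)$ in $t$. Splitting according to whether $\sigma\le R$ bounds the probability by $Q^{O(1)}(xR^3+R^{-2})$. Take $R=x^{-1/5}$. ∎

The covariances (3) are random. We handle this with a law of large numbers that is uniform over their possible values.

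**Lemma 2.** Fix $a\ge1$. Let $g^1,\dots,g^m$ be independent standard Gaussian vectors of dimension at most $Q^a$. Let $\vartheta$ range over a subset of a ball whose radius and dimension are at most $Q^a$. Suppose that
$$|\Phi(g,\vartheta)|\le Q^a(1+\|g\|^2),\qquad|\Phi(g,\vartheta)-\Phi(g,\vartheta')|\le Q^a(1+\|g\|)^3\|\vartheta-\vartheta'\|.$$
There is $a'=a'(a)$ such that, if $m\ge Q^{a'}$, then with probability at least $1-e^{-m/Q^{a'}}$,
$$\sup_\vartheta\Big|\frac1m\sum_{j=1}^m\Phi(g^j,\vartheta)-\mathbb E\Phi(g,\vartheta)\Big|\le Q^{-a}.$$

*Proof.* Take a net of mesh $h$. Rounding $\vartheta$ to the net changes $\Phi$ by at most
$$\Omega(g)=\min\{2Q^a(1+\|g\|^2),\ hQ^a(1+\|g\|)^3\}.$$
An inverse polynomial $h$ gives $\mathbb E\Omega\le Q^{-a}/8$, and the logarithm of the size of the net is then polynomial in $Q$. Both $\Phi$ and $\Omega$ have polynomial sub-exponential norms. Apply Bernstein's inequality to $\Omega$ and at each point of the net. ∎

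### 4.1 Critical Lemmas at Initialization

The first lemma compares the gain of BN with the volume it creates, even after a coordinatewise increasing map.

**Lemma 3.** Let $z\sim\mathcal N(0,\Sigma)$ in $\mathbb R^b$ satisfy $\mathbb E\sigma(z)^2\le5e^b\varepsilon$. Let $\psi_1,\dots,\psi_b$ be Lipschitz functions with $\psi_i'\ge p_i$ almost everywhere, where $p_i\in(0,1]$. For any $\tau>0$, put $\Psi_i=\psi_i(\tau\nu(z)_i)$. Then
$$\operatorname{vol}(\mathbb E\Psi\Psi^T)\ge c\,\tau^2\Big(\prod_ip_i\Big)^{2/(b-1)}\,\mathbb E[\sigma(z)^{-2}]\,\operatorname{vol}(\Sigma).$$

*Proof.* Assume $\operatorname{vol}(\Sigma)>0$, and replace $z$ by $\Pi z$. Put
$$D=b-1,\qquad K=5e^b,\qquad\alpha=\tau^2\Big(\prod_ip_i\Big)^{2/D}\operatorname{vol}(\Sigma).$$
The map $y\mapsto\Pi(\psi_i(y_i))_i$ is strongly monotone on $\mathbf 1^\perp$, hence injective. Its derivative dominates $\operatorname{diag}(p)^\circ$, whose determinant is at least $\prod_ip_i$ by eigenvalue interlacing. Therefore $T:z\mapsto\Pi\Psi$ is Lipschitz and injective on $\mathbf 1^\perp$, and
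$$|\det\nabla T|\ge\tau^D\Big(\prod_ip_i\Big)\,\varepsilon\,\sigma^{-D-2}.$$

Fix $M$ as in (4) and a small absolute constant $c_0$. For $u\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$, consider the event
$$\mathcal E_u=\{u\le\sigma^2<2u,\ \ \langle T,MT\rangle\le c_0D\alpha/u\}.$$
The ellipsoid in the second condition has Lebesgue measure at most $(2\pi ec_0\alpha/u)^{D/2}$. The density of $z$ is at most $(2\pi\operatorname{vol}(\Sigma))^{-D/2}$. A change of variables gives
$$\mathbb P(\mathcal E_u)\le(2ec_0)^{D/2}\,\frac{2u}\varepsilon.$$

By Jensen's inequality, $\mathbb E\sigma^{-2}\ge1/(K\varepsilon)$. So the shells with $u>4K\varepsilon$ contribute at most a quarter of $\mathbb E\sigma^{-2}$. There are at most $4K$ other shells, and their events $\mathcal E_u$ contribute at most
$$\frac{8K}\varepsilon(2ec_0)^{D/2}\le8K^2(2ec_0)^{D/2}\,\mathbb E\sigma^{-2}\le\tfrac14\mathbb E\sigma^{-2}.$$
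The last step holds for a small absolute $c_0$ because $D\ge b/2$.

On the remaining event, $\langle T,MT\rangle\ge c_0D\alpha\sigma^{-2}$. Hence $\mathbb E\langle T,MT\rangle\ge\frac12c_0D\alpha\,\mathbb E\sigma^{-2}$. Minimize over $M$. ∎

One coordinate of the residual stream follows the recursion of Lindley [1952]. Its increments may be far from Gaussian, so we need a distribution-free bound on its memory.

**Lemma 4.** Let $\xi_0\sim\mathcal N(0,2)$ and $\xi_1,\dots,\xi_L$ be independent symmetric real variables with finite variance. Put $h_{-1}=0$, $h_l=\phi(h_{l-1}+\xi_l)$ and
$$D_{j,l}=\max_{j\le t\le l}\Big(-\sum_{j<u\le t}\xi_u\Big)\ge0.$$
Define $s_l>0$ by $\sum_{t\le l}\mathbb E\min\{\xi_t^2/s_l^2,1\}=\frac12$. Then:

(a) For $0\le j\le l$, we have $h_l=\phi(h_{j-1}+\xi_j-D_{j,l})+R_{j,l}$, where $R_{j,l}$ depends only on $\xi_{j+1},\dots,\xi_l$.

(b) $c\le s_0\le\dots\le s_l\le(2\sum_{t\le l}\mathbb E\xi_t^2)^{1/2}$.

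(c) For $1\le j\le l$, we have $\mathbb P(h_{j-1}\ge D_{j,l})\ge c\,(s_{j-1}/s_l)^C$.

*Proof.* Unrolling the recursion gives $h_l=\sum_{j<t\le l}\xi_t+\max\{h_j,D_{j,l}\}$. Together with $D_{j,l}\ge0$, this proves (a). The sum defining $s_l$ is continuous and strictly decreasing in $s_l$, and (b) follows.

For (c), let
$$\mathcal A_{j,l}=\{h_j\ge D_{j,l}\}=\{h_{t-1}+\xi_t\ge0\text{ for all }j<t\le l\}.$$
These events are increasing in the $\xi_t$. Increasing events of independent variables are positively correlated [Harris, 1960], so $\mathbb P(\mathcal A_{j,l})\ge\mathbb P(\mathcal A_{j,t})\,\mathbb P(\mathcal A_{t,l})$ for $j\le t\le l$. Also $\mathbb P(\mathcal A_{t-1,t})\ge\frac12$.

The variable $\sum_{t\le j}\min\{\xi_t^2/s_j^2,1\}$ has mean $\frac12$ and variance at most $\frac12$. By the Paley–Zygmund inequality, $\sum_{t\le j}\xi_t^2\ge s_j^2/4$ with probability at least $\frac1{12}$. Given such magnitudes, the same inequality for the random signs gives $\sum_{t\le j}\xi_t\ge s_j/4$ with probability at least $\frac3{32}$. Since $h_j\ge\sum_{t\le j}\xi_t$, we obtain $\mathbb P(h_j\ge s_j/4)\ge2^{-7}$.

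Suppose first that $s_l^2\le\frac{17}{16}s_j^2$. Then $\sum_{j<t\le l}\mathbb E\min\{\xi_t^2/s_j^2,1\}\le\frac1{32}$. Truncation at $s_j/4$ and Kolmogorov's maximal inequality give
$$\mathbb P(D_{j,l}>s_j/4)\le\sum_{j<t\le l}\mathbb E\min\{16\xi_t^2/s_j^2,1\}\le\tfrac12.$$
By independence, $\mathbb P(\mathcal A_{j,l})\ge2^{-8}$.

In general, cover $(j,l]$ by maximal windows of this kind, each followed by one step if any remain. Every complete round multiplies $s^2$ by more than $17/16$ and costs a factor of at most $2^9$ in probability. Thus $\mathbb P(\mathcal A_{j,l})\ge c(s_j/s_l)^C$.

Finally, apply this bound with $\xi_j$ replaced by zero. Then $h_j$ becomes $h_{j-1}$, $s_j$ becomes $s_{j-1}$, and $s_l$ cannot increase. ∎

We next study one channel with prescribed covariances $\Sigma_1,\dots,\Sigma_L\in\mathbb R^{N\times N}$. Take independent $\xi_0\sim\mathcal N(0,2X^TX)$ and $z_j\sim\mathcal N(0,\Sigma_j)$. With $h_{-1}=0$, put
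$$\xi_j=\tau\,\mathrm{BN}(z_j),\qquad h_l=\phi(h_{l-1}+\xi_l),\qquad\Gamma_l(\Sigma_1,\dots,\Sigma_l)=\mathbb Eh_lh_l^T.$$
Lemma 4 applies to each coordinate $i$. We mark its quantities with a superscript $i$.

**Lemma 5.** For any such covariances and $0\le l\le L$:

(a) On each batch, $\operatorname{tr}\Gamma_l\le b(1+\tau^2l)$.

(b) $\Gamma_l\succeq Q^{-O(1)}I_N$.

(c) Fix a batch on which $\mathbb E\sigma(z_j)^2\le5e^b\varepsilon$ for all $j$. There are $w_0,\dots,w_L\in[c,Q^{O(1)}]$ such that, for all $l$,
$$w_l\operatorname{vol}(\Gamma_l)\ge c\sum_{j=1}^lw_{j-1}\,\tau^2\,\mathbb E[\sigma(z_j)^{-2}]\operatorname{vol}(\Sigma_j).$$

*Proof.* (a) On a batch, $\mathbb E\|h_0\|^2=b$ and $\mathbb E\|h_l\|^2\le\mathbb E\|h_{l-1}\|^2+\tau^2b$.

(b) By Lemma 4(a), $\mathbb E[h_l^i\mid\xi_0]$ equals a constant plus $g_i(\xi_0^i/\sqrt2)$, where
$$g_i(y)=\mathbb E\phi(\sqrt2y-D^i_{0,l}).$$
This function vanishes for $y\le0$. The increments in $D^i_{0,l}$ have total variance at most $V=\tau^2bL$. The one-sided maximal Chebyshev inequality gives $\mathbb P(D^i_{0,l}\le y)\ge y^2/(y^2+V)$. Hence
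$$g_i(y)\ge\frac{y^3}{3(1+V)}\qquad(0\le y\le1).\tag{5}$$

Let $\widehat g(t)$ be the diagonal matrix of the $t$-th orthonormal Hermite coefficients of the $g_i$. Then, with $\odot t$ denoting the entrywise power,
$$\Gamma_l\succeq\operatorname{Cov}(\mathbb E[h_l\mid\xi_0])=\sum_{t\ge1}\widehat g(t)\,(X^TX)^{\odot t}\,\widehat g(t).$$
Every term is positive semidefinite. For $t>K:=\lceil2\delta^{-2}\log(2N)\rceil$, Assumption 1 and diagonal dominance give $(X^TX)^{\odot t}\succeq I/2$. It therefore suffices to show that $g_i$ is at Gaussian $L^2$ distance at least $Q^{-O(1)}$ from every polynomial $P$ of degree at most $K$.

Expansion in Legendre polynomials gives $\sup_IP^2\le(K+1)^2|I|^{-1}\int_IP^2$ on any interval $I$. Take $I=[-1,x]$ with $x=1/(2(K+1)^2)$. Then $\int_0^xP^2\le\int_{-1}^0P^2$. Since $g_i=0$ on $[-1,0]$,
$$\|g_i\|_{L^2[0,x]}\le\|g_i-P\|_{L^2[0,x]}+\|g_i-P\|_{L^2[-1,0]}\le C\|g_i-P\|_{L^2(\mathcal N(0,1))}.$$
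By (5), the left side is at least $Q^{-O(1)}$.

(c) The spaces of odd square-integrable functions of $\xi_j$, for $1\le j\le l$, are mutually orthogonal. By Lemma 4(a), the projection of $h_l^i$ on the $j$-th space is $\Psi_j^i=\psi_j^i(\xi_j^i)$, where
$$\psi_j^i(y)=\tfrac12\mathbb E\big[\phi(h^i_{j-1}+y-D^i_{j,l})-\phi(h^i_{j-1}-y-D^i_{j,l})\big].$$
Bessel's inequality, applied to linear combinations of the $h^i_l$, gives $\Gamma_l\succeq\sum_j\mathbb E\Psi_j\Psi_j^T$. By Lemma 4(c), almost everywhere,
$$(\psi_j^i)'\ge\tfrac12\mathbb P(h^i_{j-1}\ge D^i_{j,l})\ge c\,(s^i_{j-1}/s^i_l)^C.$$
Set $w_l=\prod_i(s_l^i)^{2C/(b-1)}$, with the product over the batch. Lemma 4(b) gives the bounds on $w_l$. Superadditivity of $\operatorname{vol}$ and Lemma 3 give the inequality. ∎

We now return to the finite network. Write $G_l=H_l^TH_l/m$.

**Lemma 6.** W.h.p., all hidden states at initialization have norm at most $Q^{O(1)}\sqrt m$, and $G_L\succeq Q^{-O(1)}I$. On each batch, the eigenvalues of every $\Sigma_{l,r}^\circ$ and all gains $\chi_{l,r}$ lie in $[Q^{-O(1)},Q^{O(1)}]$, and
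$$\prod_{l=1}^L(1+\chi_l)\le Q^{O(1)}.\tag{6}$$

*Proof.* Reveal the weights in order. After enlarging the probability space, row $a$ of $W_{l,r}*U_{l,r-1}$ can be written as $\Sigma_{l,r}^{1/2}g_{l,r}^a$, where all $g^a_{l,r}$ are independent standard Gaussian vectors. Represent the rows of $AX$ in the same way. Row $a$ of $H_l$ is then the channel of Lemma 5, driven by these vectors, with $\Sigma_j=\Sigma_{j,k}$.

Apply Lemma 2 to products of two coordinates. The parameters are the square roots of covariance matrices of trace at most $2N(2+\tau^2L)$. The hypotheses hold because $\phi$ and $\nu$ are Lipschitz and the channel is 1-Lipschitz in each increment. So, as long as the realized covariances lie in this range, we have to any prescribed inverse polynomial accuracy
$$G_l\approx\Gamma_l(\Sigma_{1,k},\dots,\Sigma_{l,k}),\qquad\frac{U_{l,r}^TU_{l,r}}m\approx\mathbb E\,\phi(\mathrm{BN}(z))\,\phi(\mathrm{BN}(z))^T,\tag{7}$$
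where $z\sim\mathcal N(0,\Sigma_{l,r})$ and $1\le r<k$.

By Lemmas 5(a) and 1(a), the left sides then have average diagonal at most $2+\tau^2L$ on each batch. By induction and (3), the covariances stay in the range. This bounds the hidden states. By Assumption 2, it also gives
$$\mathbb E\sigma(z)^2\le5(1+\tau^2L)\le5e^b\varepsilon.$$
The bounds on $\chi_{l,r}$ follow from Jensen's inequality and $\sigma^2\ge\varepsilon$.

Lemma 5(b) lets us choose the accuracy so that $G_l\succeq\frac12\Gamma_l$. Now fix a batch. The averaging in (3) does not decrease the smallest eigenvalue on $\mathbf 1^\perp$ or the volume. Since the odd part of $\phi(y)$ is $y/2$, the last matrix in (7) dominates $\frac14\mathbb E\nu(z)\nu(z)^T$. For a unit vector $u\perp\mathbf 1$,
$$\mathbb E\langle u,\nu(z)\rangle^2\ge(\mathbb E|\langle u,z\rangle|)^2/\mathbb E\sigma(z)^2.$$
Starting from $G_{l-1}$ and using this at most $k-1$ times gives the eigenvalue bounds. Each block starts afresh from Lemma 5(b), so the losses do not accumulate in $l$.

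With small enough error in (7), its left sides therefore dominate half its right sides on $\mathbf 1^\perp$. Lemma 3 with $\psi_i(y)=y/2$ and unit scale yields
$$\operatorname{vol}(\Sigma_{l,1})\ge\operatorname{vol}(G_{l-1}),\qquad\operatorname{vol}(\Sigma_{l,r+1})\ge c\,\chi_{l,r}\operatorname{vol}(\Sigma_{l,r}).$$
Combining these with Lemma 5(c), evaluated at the realized covariances, proves (2) for $v_l=w_l\operatorname{vol}(G_l)$, with $c\le1$.

Let $Z_l$ be the right side of (2). For $l\ge2$,
$$Z_l=Z_{l-1}+c\chi_lv_{l-1}\ge(1+c\chi_l)Z_{l-1}.$$
Hence $\prod_{l\ge2}(1+c\chi_l)\le v_L/(c\chi_1v_0)\le Q^{O(1)}$. Since $1+\chi\le(1+c\chi)^{1/c}$ and $\chi_1\le Q^{O(1)}$, we obtain (6). ∎

### 4.2 Critical Lemmas after Perturbation

Fix a batch. At initialization, the derivative of block $l$ with respect to its input is
$$T_l=\mathcal D_{l,k}\big(I+\tau\,\mathcal N_{l,k}\mathcal W_{l,k}\,\mathcal D_{l,k-1}\mathcal N_{l,k-1}\mathcal W_{l,k-1}\cdots\mathcal D_{l,1}\mathcal N_{l,1}\mathcal W_{l,1}\big).$$
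Here $\mathcal W_{l,r}V=W_{l,r}*V$. The map $\mathcal N_{l,r}$ multiplies each row by its matrix $\nabla\nu$, and $\mathcal D_{l,r}$ multiplies each row by its diagonal ReLU mask. The input layer has a mask $\mathcal D_0$.

A *propagator* sends a perturbation injected at some point of this linearized network to the resulting perturbation of a later $H_l$. It has the form $T_l\cdots T_{j+1}$ times $O(1)$ factors of polynomial norm.

An *$s$-modification* selects $s$ rows, the same in every layer. On these rows, it replaces each matrix $\nabla\nu$ by any matrix with entries in $[-Q,Q]$, and each mask by any diagonal matrix with entries in $[0,1]$. The original matrices are admissible replacements. Thus an $s$-modification is also an $s'$-modification for $s'\ge s$.

Call a modification *extreme* if every replaced entry is an endpoint of its interval. A propagator is affine in each entry separately, so every modified propagator is a convex combination of extreme ones. For $s\ge1$, the number of extreme modifications is at most
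$$\exp\big(sQ^{O(1)}\log(em/s)\big).\tag{8}$$

**Lemma 7.** There is $s_*\ge m/Q^{O(1)}$ such that, w.h.p., every propagator of every $s_*$-modification has norm at most $Q^{O(1)}$.

*Proof.* Fix an extreme $s$-modification, a block $j$, and a deterministic $V_j$ of norm one. Propagate $V_j$ through the modified network. Let $V_l$ be the result after block $l$, and let $V_{l,r-1}$ be the input of $\mathcal W_{l,r}$.

Both $U_{l,r-1}$ and $V_{l,r-1}$ depend only on earlier weights. Given those weights, the rows $(z,\dot z)$ of
$$\Big(W_{l,r}*U_{l,r-1},\ \ \sqrt m\,\frac{W_{l,r}*V_{l,r-1}}{\|V_{l,r-1}\|}\Big)$$
are independent and identically distributed centered Gaussians. They satisfy $\operatorname{Cov}z=\Sigma_{l,r}$ and $\mathbb E\|\dot z\|^2\le2$, where we put $\dot z=0$ if $V_{l,r-1}=0$.

As in Lemma 6, write row $a$ as $R_{l,r}g_{l,r}^a$ with independent standard Gaussian vectors. Let $g^a$ collect these vectors over all layers. On the event of Lemma 6, $\|R_{l,r}\|\le Q^{O(1)}$. Put $\dot\nu^a_{l,r}=\nabla\nu(z)\dot z$.

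For deterministic $R$'s and a unit vector $\alpha$, consider
$$\|\dot\nu_{l,r}\|^2\qquad\text{and}\qquad\sum_{i=1}^b\ \max_{j<u\le l}\Big|\sum_{t=u}^l\alpha_t(\dot\nu_{t,k})_i\Big|^2.\tag{9}$$
The $\dot\nu_{t,k}$ are then independent and centered. By Lemma 1(b) and Doob's inequality, the expectations of (9) are at most $\chi_{l,r}$ and $4\sum_t\alpha_t^2\chi_{t,k}$, with the gains computed from these $R$'s. By Lemma 1(a), both functions satisfy the hypotheses of Lemma 2 with parameter $(R,\alpha)$. So the same bounds hold for their averages over rows, up to any inverse polynomial error, simultaneously for all parameters.

On modified rows, the replacement matrix is used in place of $\nabla\nu$. These rows add at most $Q^{O(1)}m^{-1}\sum_{a\text{ modified}}\|g^a\|^2$ to the averages, which a chi-square bound controls.

The gains are at least $Q^{-O(1)}$. Hence there is a constant $C_1$ with the following property for all $s\le m/Q^{C_1}$. On the event of Lemma 6, outside a set of probability $e^{-m/Q^{C_1}}$, the modified averages are at most $2\chi_{l,r}$ and $5\sum_t\alpha_t^2\chi_{t,k}$. By homogeneity this holds for all $\alpha$.

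The first bound gives $\|V_{l,r}\|^2\le2\chi_{l,r}\|V_{l,r-1}\|^2$ for $r<k$. Take $\alpha_t=\tau\|V_{t,k-1}\|$. At block $t$, entry $(a,i)$ of $V$ receives the increment $\alpha_t(\dot\nu^a_{t,k})_i/\sqrt m$ and is then either kept or reset to zero. Whatever the masks are,
$$|(V_l)_{ai}|\le|(V_j)_{ai}|+\frac1{\sqrt m}\max_{j<u\le l}\Big|\sum_{t=u}^l\alpha_t(\dot\nu^a_{t,k})_i\Big|.$$
Squaring and summing gives
$$\|V_l\|^2\le2+5\cdot2^k\sum_{t=j+1}^l\chi_t\|V_{t-1}\|^2.$$
The discrete Gronwall inequality and (6) now give $\|V_l\|\le Q^{O(1)}$.

It remains to take a union bound. Split the rows into $\lceil m/s\rceil$ groups of size at most $s$. For each group, take a $\frac12$-net of the unit matrices supported on it, of size at most $5^{sb}$. Choose $s=s_*=\lfloor m/Q^{C_2}\rfloor$ with $C_2$ large. By (8), there are at most $\exp(m/(2Q^{C_1}))$ choices of extreme modification, starting block and net point. So the bound holds for all of them, and every modified product $T_l\cdots T_{j+1}$ has norm at most $2\lceil m/s_*\rceil^{1/2}Q^{O(1)}=Q^{O(1)}$. ∎

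A modification can change a propagator substantially in operator norm. The random output layer, however, sees little of that change. Write $\mathcal OV=BV\Lambda$, with the initial $B$.

**Lemma 8.** W.h.p., the following holds for every $1\le s\le s_*$. If $K$ is a propagator ending at $H_L$ and $\widetilde K$ is any $s$-modification of it, then
$$\|\mathcal O(\widetilde K-K)\|\le Q^{O(1)}(s/m)^{1/4}.$$

*Proof.* Condition on all parameters except $B$, and assume the conclusion of Lemma 7. By convexity it suffices to treat extreme modifications. Replacing the factors one at a time shows that $\widetilde K-K$ has rank at most $(2kL+1)sb$. Its norm is $Q^{O(1)}$.

Each output coordinate of $\mathcal O(\widetilde K-K)$ is therefore a functional of norm $\|Mg\|/\sqrt m$. Here $g/\sqrt m$ is a row of $B$, and $M$ is a fixed matrix with the same bounds on rank and norm. With probability at least $1-e^{-t}$,
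$$\|Mg\|\le Q^{O(1)}(\sqrt s+\sqrt t).$$
Take $t=sQ^C\log(em/s)$, use (8), and sum the failure probabilities over $s$, propagators and output coordinates. Finally use $x\log(e/x)\le2\sqrt x$ for $0<x\le1$. ∎

### 4.3 Proofs of Theorems

**Proof of Theorem 3 (Gradient Upper Bound).** The first claim is (6). A parameter perturbation enters the linearized network through the *sources*
$$\Delta A\,X,\qquad\Delta W*U,\qquad\operatorname{diag}(\Delta\gamma)\,\mathrm{BN}(W*U),\qquad\Delta\beta\,\mathbf 1^T.\tag{10}$$
As a map of the perturbation, the second has norm at most $Q^{O(1)}\sqrt m$ by Lemma 6. The others have norm at most $\sqrt N$.

The vector $J_0\Delta\theta$ is $\Delta B\,H_L\Lambda$ plus the sum of these sources, each followed by its propagator and by $\mathcal O$. Lemma 7 gives the bound on $J_0$. Finally, $\mathbb E_B\|f(\theta_0)\|^2=d\|H_L\Lambda\|^2/m$, so Markov's inequality bounds $F(\theta_0)$. ∎

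**Proof of Theorem 4 (Gradient Lower Bound).** The derivatives with respect to $B$ contribute $(\Lambda^TH_L^TH_L\Lambda)\otimes I_d$ to $J_0J_0^T$. The other contributions are positive semidefinite. Use $\Lambda^T\Lambda=(n/N)I$ and Lemma 6. ∎

**Proof of Theorem 5 (Semi-smoothness).** Fix a batch. Let $\kappa$ be a small inverse power of $Q$, chosen at the end. Assume $\omega\le\kappa$ and $m\ge\kappa^{-2}$. The exponents $O(1)$ below do not depend on $\kappa$.

*Step 1: an exact difference formula.* Let primes mark quantities computed at $\theta'$, and let $\Delta$ denote differences between $\theta$ and $\theta'$. We have
$$\Delta(W*U)=W*\Delta U+\Delta W*U',\qquad\Delta\nu=\Big(\int_0^1\nabla\nu(z'+t\Delta z)\,dt\Big)\Delta z.$$
The products with $\gamma$ and $B$ split like the first identity. Also $\Delta\phi$ is a number in $[0,1]$ times the difference of its inputs; when the inputs agree, take this number to be $\phi'$.

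Composing these identities gives $\Delta f=\bar J(\theta,\theta')\Delta\theta$, with $\bar J(\theta,\theta)=J(\theta)$. The map $\bar J$ has the same form as $J_0$. Its sources are (10) evaluated at $\theta'$, and we denote its propagators by $\bar K$. The same expansion describes each $\Delta H_l$.

*Step 2: few rows change.* Suppose that, through some block, all intermediate matrices at $\theta$ and $\theta'$ are within $\kappa\sqrt m$ of their initial values. Call a row *bad* if it has moved by more than $\sqrt\kappa$ in one of these matrices, or if one of its initial ReLU inputs has absolute value at most $\sqrt\kappa$.

At most $Q^{O(1)}\kappa m$ rows are bad for the first reason. For the second, condition on the earlier layers and apply Lemma 1(c) whenever $\Sigma_{l,r}$ satisfies the bounds of Lemma 6. In the input layer, use the Gaussian density directly. Markov's inequality shows that, w.h.p., at most $Q^{O(1)}\kappa^{1/5}m$ rows are bad in total. This event depends only on the initialization. For small $\kappa$, the count is at most $s_*$.

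On the other rows the masks are unchanged. There, the averaged BN derivatives, multiplied by $\gamma$, are within $Q^{O(1)}\sqrt\kappa$ of their initial values. On bad rows their entries are at most $2/\sqrt\varepsilon\le Q$ in absolute value. So each block of Step 1 is within $Q^{O(1)}\sqrt\kappa$ of the corresponding block of one modification supported on the bad rows.

If all modified products have norm at most $M\ge1$ and each block changes by at most $x$, expanding the product bounds its change by $M((1+Mx)^L-1)$. By Lemma 7, for small $\kappa$,
$$\|\bar K-\widetilde K\|\le Q^{O(1)}\sqrt\kappa,\qquad\|\bar K\|\le Q^{O(1)}.\tag{11}$$

*Step 3: the supposition of Step 2 holds.* Take $\theta'=\theta_0$ and use induction over blocks. The input layer is immediate. If the supposition holds through block $l-1$, then Step 1 and (11) give
$$\|\Delta H_{l-1}\|\le Q^{O(1)}\omega\sqrt m,$$
with an exponent independent of $l$. A single block consists of $O(1)$ operations with polynomial Lipschitz constants. Hence all its intermediate matrices move by at most $Q^{C_3}\omega\sqrt m$, for a constant $C_3$. The choice $\omega=\kappa Q^{-C_3}$ closes the induction for every $\theta$ in the ball.

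*Step 4: comparison with $J_0$.* The sources, including the one for $B$, have norm $Q^{O(1)}\sqrt m$ and differ from their initial versions by at most $Q^{O(1)}\kappa\sqrt m$. The matrix $B$ moves by at most $\omega$. By (11) and Lemma 8,
$$\|\mathcal O(\bar K-K)\|\le Q^{O(1)}(\kappa^{1/2}+\kappa^{1/20}).$$
Summing over sources and batches,
$$\|\bar J(\theta,\theta')-J_0\|\le Q^{O(1)}\kappa^{1/20}\sqrt m.$$
Choose $\kappa$ so that the right side is at most $\zeta\sqrt m$. Both claims follow. ∎

## 5 Conclusion

For separated data and fixed batches of at least logarithmic size, batch normalization removes the need for a small residual scale. Gradient descent then fits a stack of original ResNet blocks under the square loss, at polynomial width and in polynomial time. Normalization ties the growth of perturbations to the growth of a bounded volume, and skip connections make that volume accumulate.

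The analysis stays near initialization, and its gradient lower bound comes from the output layer. It makes no claim about feature learning or generalization. It does not cover downsampling, repeated patches, or batches redrawn at every step. Removing these restrictions and finding the best exponent of the depth remain open.
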